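\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of the jump chain criterion\\ for finite asymptotic variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Deligiannidis and Lee
that relates the asymptotic variances of a reversible Markov chain to those
of its jump chain. Both directions of the finiteness criterion, and the exact
variance identity, come from one equality between suprema over bounded
functions. No central limit theorem or analysis of holding times is needed.
The same method shortens the proofs of their theorems on independence
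samplers and pseudo-marginal chains.
\end{abstract}

\section{Introduction}

Let $\Pi$ be a Markov kernel on a measurable space $\mathsf{E}$ that is
reversible with respect to a probability measure $\mu$ and ergodic, in the
sense of being $\mu$-irreducible. If $(\Phi_n)_{n\geq1}$ is a stationary chain
with this kernel, the accuracy of the ergodic averages of a function $f$ is
measured by the asymptotic variance
\begin{equation}
\var(f,\Pi):=\lim_{n\to\infty}\frac1n\var\left\{\sum_{i=1}^{n}f(\Phi_i)\right\}.
\label{eq:avar}
\end{equation}
The limit exists in $[0,\infty]$ whenever $\mu(f^2)<\infty$
\citep[see, e.g.,][Theorem~3.1]{salmon2024}. This fact, which the statements
below presuppose, is the only result on asymptotic variances that we use
without proof.

Our subject is an ergodic, $\pi$-reversible chain $X$ whose kernel can be
written
\begin{equation}
P(x,\dd y)=\varrho(x)\tilde P(x,\dd y)+[1-\varrho(x)]\delta_x(\dd y),
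\label{eq:P}
\end{equation}
for a measurable $\varrho:\mathsf{E}\to(0,1]$ and a Markov kernel $\tilde P$.
The chain $\tilde X$ with kernel $\tilde P$ is called the jump chain. For a
Metropolis--Hastings algorithm it is the sequence of accepted proposals
\citep{douc2011}. The main theorem of \citet{DL2018}, restated as
Theorem~\ref{thm:main} below, expresses $\var(f,P)$ through
$\var(f/\varrho,\tilde P)$ and says exactly when it is finite.

Their proof has two parts. Necessity of the criterion and the variance identity
are taken from Proposition~2 of \citet{doucet2015}, where the identity is
obtained by representing $X$ through $\tilde X$ and its holding times and
applying the central limit theorem of \citet{kipnis1986}. Sufficiency is
deduced from the variational formula of \citet{caracciolo1990} and the
proportionality of the two Dirichlet forms. \citet[Remark~1]{DL2018} also
indicate, without details, a second proof based on the generally unbounded
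operators $(I-P)^{-1/2}$ and $(I-\tilde P)^{-1/2}$. In related work,
\citet{franks2020} give variance inequalities for reversible chains with
different invariant measures, and \citet{bertazzi2025} obtain an analogous
identity for time-changed processes under conditions that make the Poisson
equation solvable.

In this paper we prove the whole theorem in one step, without the proposition
of \citet{doucet2015}. The use of the variational formula together with the
proportional Dirichlet forms is due to \citet{DL2018}. What we add is the
restriction to bounded test functions. These form the same class for both
chains, so the two suprema agree term by term, up to a constant factor. They
can also be integrated against $f/\varrho$ before that function is known to be
square integrable, and finiteness of the supremum then forces it to be.
Section~\ref{sec:main} contains the complete proof, including a derivation of
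the variational formula from (\ref{eq:avar}). Sections~\ref{sec:imh}
and~\ref{sec:pm}, which are not needed for it, treat the other two theorems of
\citet{DL2018}.

The following notation is used throughout. We write $\mu(f):=\int f\,\dd\mu$
and $\langle f,g\rangle_\mu:=\mu(fg)$, and $L_0^p(\mu)$ for the functions in
$L^p(\mu)$ with mean zero. The symbols $\wedge$ and $\vee$ stand for minimum
and maximum. The class $\mathcal{B}$ of bounded measurable real functions is
dense in $L^2(\mu)$ for every probability measure $\mu$. A $\mu$-reversible
kernel $\Pi$ is a self-adjoint contraction on $L^2(\mu)$, so its Dirichlet form
\[
\mathcal{E}_\Pi(g):=\langle g,(I-\Pi)g\rangle_\mu
=\frac12\int\mu(\dd x)\Pi(x,\dd y)[g(x)-g(y)]^2
\]
satisfies $0\leq\mathcal{E}_\Pi(g)\leq2\mu(g^2)$.

\section{Asymptotic variances of $X$ and $\tilde X$}\label{sec:main}

By (\ref{eq:P}), the measure $\pi(\dd x)\varrho(x)\tilde P(x,\dd y)$ is a
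difference of two symmetric measures. Hence $\tilde P$ is reversible with
respect to
\[
\tilde\pi(\dd x):=\varrho(x)\pi(\dd x)/\pi(\varrho).
\]
It is also ergodic, because $\tilde X$ visits the same states as $X$ and
$\tilde\pi$ has the same null sets as $\pi$.

\begin{thm}[{\citealp[Theorem~1]{DL2018}}]\label{thm:main}
For $f\in L_0^2(\pi)$, $\var(f,P)$ is finite if and only if
$f/\varrho\in L_0^2(\tilde\pi)$ and $\var(f/\varrho,\tilde P)$ is finite. The
identity
\begin{equation}
\var(f,P)+\pi(f^2)=\pi(f^2/\varrho)+\pi(\varrho)\var(f/\varrho,\tilde P)
\label{eq:main}
\end{equation}
holds in $[0,\infty]$, the right-hand side being read as $\infty$ when
$\pi(f^2/\varrho)=\infty$.
\end{thm}

For an ergodic, $\mu$-reversible kernel $\Pi$ and $h\in L_0^1(\mu)$, set
\[
V(h,\Pi):=2\sup_{g\in\mathcal{B}}\left\{2\mu(hg)-\mathcal{E}_\Pi(g)\right\}.
\]

\begin{lem}\label{lem:V}
If $\mu(h^2)=\infty$ then $V(h,\Pi)=\infty$. Otherwise
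$V(h,\Pi)=\var(h,\Pi)+\mu(h^2)$.
\end{lem}

The second assertion is the classical variational formula, and its proof uses
the familiar devices of discounting and completing the square
\citep{kipnis1986,caracciolo1990,tierney1998,sherlock2018}.

\begin{proof}
Since $\mathcal{E}_\Pi(g)\leq2\mu(g^2)$, the choice
$g=\frac12h\mathbf{1}_{\{|h|\leq m\}}$ gives
$V(h,\Pi)\geq\mu(h^2\mathbf{1}_{\{|h|\leq m\}})$. Letting $m\to\infty$ proves
the first assertion.

Now let $h\in L_0^2(\mu)$. For $0<z<1$ put $A_z:=z^{-1}I-\Pi$ and
$g_z:=\sum_{k\geq0}z^{k+1}\Pi^kh$, so that $A_zg_z=h$. For $g\in\mathcal{B}$,
\[
2\mu(hg)-\mathcal{E}_\Pi(g)-(z^{-1}-1)\mu(g^2)
=\mu(hg_z)-\langle g-g_z,A_z(g-g_z)\rangle_\mu.
\]
The supremum of the right-hand side over $g\in\mathcal{B}$ is $\mu(hg_z)$,
because $A_z$ is bounded and non-negative and $\mathcal{B}$ is dense. The
left-hand side increases to $2\mu(hg)-\mathcal{E}_\Pi(g)$ as $z\uparrow1$.
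Interchanging the suprema over $g$ and $z$ shows that
$2\mu(hg_z)\uparrow V(h,\Pi)$.

On the other hand, the numbers
\[
a_n:=\frac1n\var\left\{\sum_{i=1}^nh(\Phi_i)\right\}+\mu(h^2)
=\frac2n\sum_{k=0}^{n-1}(n-k)\langle h,\Pi^kh\rangle_\mu
\]
satisfy $2\mu(hg_z)=\sum_{n\geq1}(1-z)^2nz^na_n$, since
$\sum_{n>k}(n-k)z^n=z^{k+1}/(1-z)^2$ and the double series converges
absolutely. The weights $(1-z)^2nz^n$ sum to $z$, and each tends to $0$ as
$z\uparrow1$. Therefore $2\mu(hg_z)\to\lim_na_n=\var(h,\Pi)+\mu(h^2)$, whether
or not this limit is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h:=f/\varrho$, which lies in $L_0^1(\tilde\pi)$. Since
$I-P=\varrho\,(I-\tilde P)$, every $g\in\mathcal{B}$ satisfies
\[
2\pi(fg)-\mathcal{E}_P(g)
=\pi(\varrho)\left\{2\tilde\pi(hg)-\mathcal{E}_{\tilde P}(g)\right\}.
\]
Hence $V(f,P)=\pi(\varrho)V(h,\tilde P)$. By Lemma~\ref{lem:V} and
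$\pi(\varrho)\tilde\pi(h^2)=\pi(f^2/\varrho)$, this is (\ref{eq:main}). The
finiteness criterion follows because the two sides of (\ref{eq:main}) are
finite together.
\end{proof}

\begin{rem}
Two consequences are used in the remaining sections. From (\ref{eq:main}),
\begin{equation}
\pi(f^2/\varrho)\leq\var(f,P)+\pi(f^2),\qquad f\in L_0^2(\pi).
\label{eq:necessary}
\end{equation}
Also, replacing $g$ by $tg$ in the definition of $V$ and optimizing over
$t\in\mathbb{R}$ gives the condition of \citet{kipnis1986}: for
$0\leq K<\infty$,
\begin{equation}
V(h,\Pi)\leq K\iff2\mu(hg)^2\leq K\mathcal{E}_\Pi(g)
\text{ for all }g\in\mathcal{B}.
\label{eq:test}
\end{equation}
\end{rem}

\section{Independent Metropolis--Hastings chains}\label{sec:imh}

Let $\nu$ be a probability measure with $\pi\ll\nu$, and let
$w:=\dd\pi/\dd\nu$. In this section $P$ proposes $y\sim\nu$ from any state $x$
and accepts it with probability $1\wedge[w(y)/w(x)]$, and $\varrho(x)$ is the
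overall probability of acceptance at $x$. The original proof of the next result
uses a minorization of $\tilde P$ and two-sided estimates of $\varrho$. We
replace the minorization and the lower estimates by one application of the
Cauchy--Schwarz inequality. The argument for necessity is that of
\citet{DL2018}.

\begin{thm}[{\citealp[Theorem~2]{DL2018}}]\label{thm:imh}
A function $f\in L_0^1(\pi)$ has $\var(f,P)<\infty$ if and only if both
$\pi(f^2)$ and $\pi(wf^2)=\nu(w^2f^2)$ are finite.
\end{thm}

\begin{proof}
Suppose both integrals are finite. The Dirichlet form of $P$ is given by
\[
2\mathcal{E}_P(g)=\int\frac{[g(x)-g(y)]^2}{w(x)\vee w(y)}\,\pi(\dd x)\pi(\dd y).
\]
Choose $c<\infty$ such that $B:=\{w\leq c\}$ has $\pi(B)>0$. As $\pi(f)=0$, for
$g\in\mathcal{B}$ we have
\[
\pi(B)^2\pi(fg)^2
=\left\{\int_{\mathsf{E}\times B}f(x)[g(x)-g(y)]\,\pi(\dd x)\pi(\dd y)\right\}^2
\leq\pi(B)\,\pi\big((w\vee c)f^2\big)\cdot2\mathcal{E}_P(g).
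\]
So $\var(f,P)<\infty$ by (\ref{eq:test}) and Lemma~\ref{lem:V}.

If $\pi(f^2)<\infty$ but $\pi(wf^2)=\infty$, then $\var(f,P)=\infty$ by
(\ref{eq:necessary}), because $\varrho\leq\nu(w)/w=1/w$. Finally let
$\pi(f^2)=\infty$. After a change of sign we may assume
$\pi(f^2\mathbf{1}_C)=\infty$ for $C:=\{f\geq0\}$, and then $\nu(C)>0$. A chain
started in $C$ stays there as long as its proposals do. Hence
$\var\{\sum_{i=1}^nf(X_i)\}\geq\nu(C)^{n-1}\pi(f^2\mathbf{1}_C)=\infty$ for
every $n$.
\end{proof}

\section{Pseudo-marginal chains}\label{sec:pm}

Let $\bar P$ be a Metropolis--Hastings kernel on $\mathsf{X}$ with target
$\bar\pi$, proposal $\bar q$ and acceptance probability $1\wedge\bar r(x,y)$.
Let $Q_x(\dd u)$ be a Markov kernel from $\mathsf{X}$ to $[0,\infty)$ with mean
one for each $x$, and put $\pi_x(\dd u):=uQ_x(\dd u)$. From $(x,u)$, the
pseudo-marginal kernel $P$ proposes $(y,v)\sim\bar q(x,\dd y)Q_y(\dd v)$ and
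accepts with probability $1\wedge[\bar r(x,y)v/u]$. It is reversible with
respect to $\pi(\dd x,\dd u):=\bar\pi(\dd x)\pi_x(\dd u)$. As before, both
kernels are taken to be ergodic with positive probabilities of acceptance. We
write
\[
\bar\varrho(x):=\int\bar q(x,\dd y)\{1\wedge\bar r(x,y)\},\qquad
\bar s:=\bar\pi\text{-}\operatorname*{ess\,sup}_{x}\int u^2Q_x(\dd u).
\]
The kernel $\bar P$ is variance bounding \citep{roberts2008} if, for some
$M<\infty$, $\var(\phi,\bar P)\leq M\bar\pi(\phi^2)$ for all
$\phi\in L_0^2(\bar\pi)$.

\begin{thm}[{\citealp[Theorem~3]{DL2018}}]\label{thm:pm}
Let $\bar P$ be variance bounding and $\bar s$ finite. If $f\in L_0^2(\pi)$ and
$\int uf(x,u)^2\pi(\dd x,\dd u)<\infty$, then $\var(f,P)<\infty$. This covers
every $f\in L_0^2(\pi)$ that depends on $x$ alone.
\end{thm}

The original proof passes through four auxiliary kernels. We verify
(\ref{eq:test}) directly instead. A direct use of the variational formula and
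the Cauchy--Schwarz inequality appears in \citet[Theorem~1]{sherlock2024}, for
$Q_x$ independent of $x$. The factorized lower bound on the acceptance
probability comes from \citet{andrieu2015} and \citet{doucet2015}.

\begin{proof}
We first check that $\bar\varrho$ is essentially bounded away from zero, a fact
found in \citet[Theorem~1]{lee2014}. Let $A:=\{\bar\varrho\leq\varepsilon\}$
and $a:=\bar\pi(A)$. Applying (\ref{eq:necessary}) to $\bar P$ and
$\mathbf{1}_A-a$ gives $a(1-a)^2\leq\varepsilon(M+1)a(1-a)$. Since $a\to0$ as
$\varepsilon\downarrow0$, this forces $a=0$ for small $\varepsilon$.

Fix a bounded measurable $g$, write $\Delta:=g(x,u)-g(y,v)$, and define the
symmetric measure
\[
\Lambda(\dd x,\dd u,\dd y,\dd v)
:=\bar\pi(\dd x)\bar q(x,\dd y)\{1\wedge\bar r(x,y)\}\,\pi_x(\dd u)\pi_y(\dd v).
\]
From $1\wedge(\bar rv/u)\geq(1\wedge\bar r)\,v/(u+v)$ we obtain
\begin{equation}
\int\frac{\Delta^2}{u+v}\,\dd\Lambda\leq2\mathcal{E}_P(g).
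\label{eq:lower}
\end{equation}
Let $\bar f(x):=\int f(x,u)\pi_x(\dd u)$, define $\bar g$ likewise, and put
$h:=f-\bar f$. Then $\bar f\in L_0^2(\bar\pi)$ and
$\pi(fg)=\bar\pi(\bar f\bar g)+\pi(hg)$. By (\ref{eq:test}) and
Lemma~\ref{lem:V}, it is enough to bound the square of each term by a constant
multiple of $\mathcal{E}_P(g)$.

For the first term, the Cauchy--Schwarz inequality gives, for $\Lambda$-almost
all $(x,y)$,
\[
[\bar g(x)-\bar g(y)]^2=\left\{\int\Delta\,\pi_x(\dd u)\pi_y(\dd v)\right\}^2
\leq2\bar s\int\frac{\Delta^2}{u+v}\,\pi_x(\dd u)\pi_y(\dd v).
\]
Thus $\mathcal{E}_{\bar P}(\bar g)\leq2\bar s\,\mathcal{E}_P(g)$ by
(\ref{eq:lower}). Since $V(\bar f,\bar P)$ is finite, (\ref{eq:test}) for
$\bar P$ yields
\begin{equation}
2\bar\pi(\bar f\bar g)^2\leq2\bar s\,V(\bar f,\bar P)\,\mathcal{E}_P(g).
\label{eq:marginal}
\end{equation}

For the second term, $\int h(x,u)\pi_x(\dd u)=0$, so
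\[
\pi(hg)^2=\left\{\int\frac{h(x,u)}{\bar\varrho(x)}\,\Delta\,\dd\Lambda\right\}^2
\leq2\mathcal{E}_P(g)\int\frac{(u+\bar s)h(x,u)^2}{\bar\varrho(x)}\,\pi(\dd x,\dd u)
\]
by the Cauchy--Schwarz inequality and (\ref{eq:lower}). The last integral is
finite. Indeed $1/\bar\varrho$ is essentially bounded,
$h^2\leq2f^2+2\bar f^2$, the integral $\int(u+\bar s)f^2\,\dd\pi$ is finite by
hypothesis, and $\int(u+\bar s)\bar f^2\,\dd\pi\leq2\bar s\,\pi(f^2)$.
\end{proof}

\begin{rem}
If $f$ depends on $x$ alone then $h=0$, and only (\ref{eq:marginal}) is needed.
So whenever $\bar s<\infty$, even if $\bar P$ is not variance bounding,
\[
\var(f,P)+\bar\pi(f^2)\leq2\bar s\left\{\var(f,\bar P)+\bar\pi(f^2)\right\},
\qquad f\in L_0^2(\bar\pi).
\]
Related bounds for $Q_x$ independent of $x$ are given by
\citet[Corollary~1]{doucet2015} and \citet[Theorem~1]{sherlock2024}.
\end{rem}

\end{document}
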